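# SoftQuorum: Near-Optimal Private Aggregation in General Metric Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Many private learning algorithms train $n$ models on disjoint data and privately aggregate their predictions. Tight bounds on $n$ are known for Euclidean predictions, but not for a general output metric. We show that a single geometric quantity $h$, the Hellinger roughness of the best local noise on the space, governs the problem. Answering $k$ queries requires $\Omega((1+h\sqrt k)/\varepsilon)$ models. Whenever $h$ is below an absolute constant, our algorithm $\mathsf{SoftQuorum}$ matches this bound up to a factor $\log^2(1/\delta)$, even for adaptive queries and with no dependence on the size of the space. Consequently, a larger error can compensate for a small ensemble exactly when the space has Yu's Property A. For a single query, we determine the number of models in every finite-dimensional normed space up to a square and logarithmic factors. The square disappears for norms of type 2.

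## 1 Introduction

Sample-and-aggregate [NRS07] is a standard way to make a learner differentially private (DP). The data is split into $n$ parts, a model is trained on each part, and only a private consensus of the models is released. It underlies PATE [PAE+17] and private prediction [DF18, BTT18], where one ensemble answers many queries. Each model needs its own data, so $n$ is the overhead in sample complexity.

Structured predictions are rarely identical, and we can only expect them to be close in some metric. Suppose that they are real numbers which agree up to $r$ on each of $k$ queries. Noisy averaging then achieves error $R$ with about $(1+\sqrt k\,r/R)/\varepsilon$ models. This is far below the $\sqrt k/\varepsilon$ needed by composing $k$ separate aggregations when $R\gg r$.

Predictions may also be nodes of a taxonomy, locations in a road network, or strings, and such objects cannot be averaged. Existing general frameworks take a suitable noise distribution as given [NRS07, AL22, AAL23]. They leave open which metrics allow a trade-off between error and ensemble size, and what the best trade-off is. In this paper we answer both questions.

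### 1.1 Our Results

A database is a list of models $f_1,\dots,f_n$, each mapping queries to a metric space $(X,\mathrm{dist})$. Neighboring databases differ in one model.

**Definition 1.1 (Aggregator).** A query $q$ is *$r$-concentrated* if $f_1(q),\dots,f_n(q)$ are pairwise within distance $r$. A *$(k,r,R)$-aggregator* answers $k$ queries. If all of them are $r$-concentrated, then with probability at least $0.9$, every answer is within distance $R$ of one of the predictions for its query.

Privacy is required for all databases and queries, concentrated or not. Our lower bounds hold for queries fixed in advance, in which case a model is simply a point of $X^k$.

**Definition 1.2 (Roughness).** An *$R$-kernel* assigns to each $x\in X$ a distribution $K_x$ on the ball $B(x,R)$. The *roughness* of $X$ is
$$h_X(r,R)=\inf_{R\text{-kernels }K}\ \sup_{\mathrm{dist}(x,y)\le r}\big\|\sqrt{K_x}-\sqrt{K_y}\big\|_2 .$$

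Except for normed spaces, we assume that all balls are finite. Their size does not enter the following bounds.

**Theorem 1.3 (Main theorem).** Let $X$ have diameter greater than $2R$, let $h=h_X(r,R)$, and let $\delta\le\varepsilon^2/k$.

1. Every $(\varepsilon,\delta)$-DP $(k,r,R)$-aggregator uses $n=\Omega\big((1+h\sqrt k)/\varepsilon\big)$ models.
2. If $h\le 1/64$, then $n=O\big((1+h\sqrt k)\log^2(1/\delta)/\varepsilon\big)$ models suffice, even for adaptive queries.

If $h>1/64$, the first item already gives $n=\Omega(\sqrt k/\varepsilon)$. The theorem therefore covers every case in which this barrier can be beaten. For finite $X$ and $R\ge r$, the remaining case is tight up to logarithmic factors that include $\log|X|$, by composing $k$ exponential mechanisms.

At a high level, our algorithm aggregates densities instead of points. For each candidate answer $z$ it computes a smoothed lower quantile of $K_{f_1(q)}(z),\dots,K_{f_n(q)}(z)$, and it samples $z$ in proportion to the result. After outliers are down-weighted, one model moves this distribution by only $\tilde O(h/n)$ in Hellinger distance. We thus obtain the $1/n$ gain of averaging without any convexity. For the converse, we use fingerprinting to extract a kernel from an arbitrary private aggregator.

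A space has *bounded geometry* if balls of each radius have uniformly bounded size. Such a space has *Property A* [Yu00], in the formulation of [HR00], if $h_X(r,R)\to0$ as $R\to\infty$ for every $r$.

**Theorem 1.4 (Dichotomy).** Let $X$ have bounded geometry, and consider queries fixed in advance.

1. If $X$ has Property A, then for all $r$ and $k$ there is an $R$ for which $O(\log(1/\delta)/\varepsilon)$ models suffice.
2. Otherwise, there are $r,c>0$ such that for all large $k$ and *every* $R$, any aggregator with $\delta\le c/n^2$ uses $n\ge c\sqrt k/\varepsilon$ models.

In a normed space, many queries can be packed into one, and we get a characterization for $k=1$. For $E=(\mathbb R^d,\|\cdot\|)$, let $S(E)$ be the infimum of all $s$ for which some distribution $\nu$ on $B(0,s)$ satisfies
$$\mathrm{TV}(\nu,\nu+v)\le 1/2\quad\text{for all }\|v\|\le1 .$$
Here $\nu+v$ is the translate of $\nu$ by $v$. The type 2 constant $T(E)$ is the least $T$ such that $\mathbb E\|\sum_i\sigma_iv_i\|\le T(\sum_i\|v_i\|^2)^{1/2}$ for all vectors $v_i$ and independent uniform signs $\sigma_i$.

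**Theorem 1.5 (Normed spaces).** Let $S=S(E)$ and $\lambda\ge2$. There is an $(\varepsilon,\delta)$-DP $(1,r,\lambda r)$-aggregator for $E$ with $n=O\big((1+S/\lambda)\log(1/\delta)/\varepsilon\big)$. Conversely, every such aggregator with $\delta\le1/(8000n^2)$ satisfies
$$n=\Omega\Big(\frac{\sqrt{S/\lambda}}{\varepsilon}\Big)\qquad\text{and}\qquad n=\Omega\Big(\frac{S/\lambda}{\varepsilon\,(T(E)+\sqrt{\log 2n})}\Big).$$

### 1.2 Example Applications

The following examples are derived in Section 6.

**Taxonomies and road networks.** In every tree or planar graph of diameter greater than $2R$, the optimal ensemble size is $\tilde\Theta((1+\sqrt k\,r/R)/\varepsilon)$ once $R/r$ exceeds a constant. This is the rate of the real line, regardless of the degrees.

**Expanders.** In a 3-regular expander on $N$ vertices, $\Omega(\sqrt k/\varepsilon)$ models are needed even for $r=1$ and $R$ of order $\log N$. Allowing a constant fraction of the diameter as error does not help.

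**Norms.** Theorem 1.5 is tight up to logarithmic factors for $\ell_p$ and Schatten-$p$ norms with $2\le p\le\infty$. In $\ell_1^d$, for $\lambda$ at least a large multiple of $\log 2d$, the answer is $\tilde\Theta((1+\sqrt{d/\lambda})/\varepsilon)$. So both sides of the quadratic gap are attained.

### 1.3 Related Work

In Euclidean space, one aggregation with error $\lambda r$ takes about $\sqrt d/\lambda$ points [TCK+22, PTU24]. Beyond vector spaces, known algorithms use a manifold structure [RBS21], convexity together with a masking noise [AL22], or a masking noise alone [AAL23]. In the last case the noise does not shrink with $n$. Metric privacy [BSV24] concerns a different task, that of hiding a single point. We are not aware of earlier matching bounds for an arbitrary metric.

Correlated sampling privately aggregates distributions that are close in total variation [GKM21, KKMV23, CCL+23, AAB+26], and the case $k=1$ of Theorem 1.3(2) follows from that technique. For many queries, one can pay only for those on which the samples disagree, as in [BTT18]. This leaves those queries unanswered and takes about $\sqrt{k\tau}/\varepsilon$ models, where $\tau$ is the total variation analogue of $h$. On a path this gives $\sqrt{kr/R}$, whereas the optimal dependence is $\sqrt k\,r/R$.

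Our proofs use several known tools. The outlier weights are the inclusion probabilities of FriendlyCore [TCK+22], used deterministically as in [AL22] and combined with a sparse vector test as in [AsL24]. Lemma 4.1 is a version of fingerprinting [Tar08, BUV14] in the Fisher information form of [CWZ23, CCV24]. Quantitative forms of Property A appear in [Tes08], and $S(E)$ is a single-scale relative of the separation modulus [Nao17].

## 2 Preliminaries

### 2.1 Notation

Throughout, $\varepsilon\in(0,1]$, $\delta\in(0,0.1]$, and $C$ denotes a sufficiently large absolute constant. We write $a_+=\max\{a,0\}$.

For finite measures, let $H(P,Q)=\|\sqrt P-\sqrt Q\|_2$. This is a metric, and $H^2$ is jointly convex. It does not increase when both measures are restricted to the same event or pushed through the same map. For probability measures, $H^2/2\le\mathrm{TV}\le H$, and $H^2$ is subadditive over products. If $P,Q$ have total masses $|P|,|Q|>0$, the triangle inequality gives
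$$H\big(P/|P|,\,Q/|Q|\big)\le 2H(P,Q)/\sqrt{|P|}.\tag{1}$$

### 2.2 Differential Privacy

We write $P\approx_{\varepsilon,\delta}Q$ if $P(A)\le e^\varepsilon Q(A)+\delta$ and $Q(A)\le e^\varepsilon P(A)+\delta$ for every event $A$. An algorithm is $(\varepsilon,\delta)$-DP if, for every analyst choosing the queries, its transcripts on neighboring databases satisfy this relation.

**Fact 2.1 (Sparse vector [DR14, Section 3.6]).** Let $W_1,\dots,W_k$ have sensitivity $\Delta$, and fix a threshold $t$. Draw independent $\zeta_0\sim\mathrm{Lap}(2\Delta/\varepsilon)$ and $\zeta_i\sim\mathrm{Lap}(4\Delta/\varepsilon)$. Reporting the first $i$ with $W_i+\zeta_i\le t+\zeta_0$ is $(\varepsilon,0)$-DP. A variant that reports the first $c$ such indices, using Laplace noise of scale $O(\Delta\sqrt{c\log(1/\delta)}/\varepsilon)$, is $(\varepsilon,\delta)$-DP.

**Fact 2.2 (Subsampling [BBG18]).** Running a $(1,\delta)$-DP algorithm on a random $m$-subset of $n\ge 2m/\varepsilon$ records is $(\varepsilon,\delta)$-DP.

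The next lemma is a standard moment bound, proven in Appendix A.1.

**Lemma 2.3 (Composition).** Consider two $k$-step processes. Suppose that after every common history, the next-step distributions $P,P'$ satisfy $e^{-a}P'\le P\le e^aP'$ and $H(P,P')\le v$. Let $L=\ln(1/\delta)$. The transcripts are $(\varepsilon,\delta)$-indistinguishable if $ka\le\varepsilon$, or if $a\le\varepsilon/(2L)$ and $v\le\varepsilon/(9\sqrt{kL})$.

### 2.3 Other Facts

**Fact 2.4 (Minimax [Fan53]).** Let $\{\phi_e\}$ be convex lower semicontinuous functions on a compact convex set. If every finite convex combination of them has minimum at most $a$, then some point satisfies $\phi_e\le a$ for all $e$.

**Fact 2.5.** If $X$ has diameter greater than $2R$, then every $(\varepsilon,\delta)$-DP $(k,r,R)$-aggregator has $n(2\varepsilon+\delta)\ge0.8$.

*Proof.* Take $x,y$ at distance greater than $2R$. The outputs on the all-$x$ and all-$y$ databases have total variation distance at least $0.8$. Each of the $n$ replacements contributes at most $e^\varepsilon-1+\delta\le 2\varepsilon+\delta$. ∎

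## 3 From Kernels to Private Aggregation

In this section we prove Theorem 1.3(2). Fix an $R$-kernel $K$ with $H(K_x,K_y)\le h\le1/64$ whenever $\mathrm{dist}(x,y)\le r$. The $R$-kernels form a product of finite-dimensional simplices, which is compact, so the infimum in Definition 1.2 is attained.

### 3.1 Weights

For $\mathbf x\in X^n$ with $n\ge3$, define
$$c_j=|\{l:\mathrm{dist}(x_j,x_l)\le r\}|,\qquad w_j=(3c_j/n-2)_+,\qquad W=\sum_jw_j .$$
If $\mathbf x$ has diameter at most $r$, all weights equal $1$. When $\mathbf x,\mathbf x'$ differ in one entry, we list their $n+1$ entries together and extend both weight vectors by zero. Let $J=\{j:w_j+w_j'>0\}$.

**Claim 3.1 (Following [TCK+22]).** We have $\|w-w'\|_1\le5$. Any two entries indexed by $J$ are both within distance $r$ of a common point.

*Proof.* Each of the $n-1$ shared entries changes weight by at most $3/n$, and the other two entries contribute at most $2$. An entry in $J$ is within distance $r$ of more than $2n/3-1$ shared entries. Two such sets intersect, since $4n/3-2\ge n-1$. ∎

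In particular, $H(K_{x_j},K_{x_l})\le2h$ for all $j,l\in J$.

### 3.2 A Single Query

We think of entry $j$ as vetoing the pair $(z,u)$ if $K_{x_j}(z)<u$.

> **Algorithm 3.2** ($\mathsf{QuorumSample}$)
>
> Input: $\mathbf x\in X^n$ and $\eta\in(0,1/10]$.
>
> Operation:
> 1. Compute the weights. If $W<n/2$, output $\bot$.
> 2. Let $V(z,u)=\sum_jw_j\mathbb 1\{K_{x_j}(z)<u\}$ and $g(s)=e^{-\eta(s-n/8)_+}$.
> 3. Output $z\in X$ with probability proportional to
> $$F(z)=\int_0^\infty g(V(z,u))\,\mathbb 1\{V(z,u)\le n/4\}\,du .$$

If $F(z)>0$, then some $K_{x_j}(z)$ is positive, so $z$ is within distance $R$ of an input point.

**Lemma 3.3 (Stability of $\mathsf{QuorumSample}$).** Let $\mathbf x,\mathbf x'$ differ in at most one entry, with $W,W'\ge n/2$. Then their output distributions $P,P'$ are well defined, and there are distributions $\tilde P,\tilde P'$ such that:

1. $\mathrm{TV}(P,\tilde P)$ and $\mathrm{TV}(P',\tilde P')$ are at most $7e^{-\eta n/8}$.
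2. $e^{-10\eta}\tilde P'\le\tilde P\le e^{10\eta}\tilde P'$.
3. $H(\tilde P,\tilde P')\le160\,\eta h$.

*Proof.* Let $\mathrm{vol}$ be counting measure times Lebesgue measure on $X\times(0,\infty)$. The set $U_j=\{(z,u):u\le K_{x_j}(z)\}$ has volume $1$. Let $G=\{V\le n/4\}\cap\{V'\le n/4\}$. Both $V$ and $V'$ are nondecreasing and left-continuous in $u$, so the section of $G$ at $z$ is an interval $(0,b(z)]$, possibly empty. Define
$$\tilde F(z)=\int_0^{b(z)}g(V(z,u))\,du,\qquad \tilde F'(z)=\int_0^{b(z)}g(V'(z,u))\,du,$$
and let $\tilde P,\tilde P'$ be their normalizations.

We first bound the total masses. For $j\in J$,
$$\int_{U_j}V\,d\mathrm{vol}=\sum_lw_l\,\mathrm{TV}(K_{x_j},K_{x_l})\le2hn,$$
and the same holds for $V'$. By Markov's inequality, both $V$ and $V'$ are at most $n/8$ on a part of $U_j$ of volume at least $1-32h\ge1/2$. Hence $|F|\ge|\tilde F|\ge1/2$, and likewise for $F',\tilde F'$.

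For Item 1, note that $W-V\ge0$ has integral $W$. Therefore $\mathrm{vol}\{V\le n/4\}\le W/(W-n/4)\le2$. Since $|V-V'|\le5$, on $\{V\le n/4\}\setminus G$ we have $V>n/4-5$. As $F\ge\tilde F$, it follows that
$$\mathrm{TV}(P,\tilde P)\le\frac{|F|-|\tilde F|}{|F|}\le4e^{-\eta(n/8-5)}\le7e^{-\eta n/8}.$$
The bound for $P'$ is symmetric. Item 2 holds since $g(V)/g(V')\in[e^{-5\eta},e^{5\eta}]$.

It is left to prove Item 3. Fix $z$ with $b=b(z)>0$, and write $a_j=K_{x_j}(z)$. Since $\eta|V-V'|\le1$, we have $|g(V)-g(V')|\le2\eta\,g(V)|V-V'|$. Integrating gives
$$|\tilde F(z)-\tilde F'(z)|\le2\eta\sum_{j\in J}|w_j-w_j'|\,I_j(z),\qquad I_j(z)=\int_{\min\{a_j,b\}}^{b}g(V(z,u))\,du.\tag{2}$$
The integrand is at most $1$, so $I_j(z)\le(b-a_j)_+$. It is also nonincreasing, so $I_j(z)\le\tilde F(z)(b-a_j)_+/b$. Multiplying the two bounds,
$$\frac{I_j(z)^2}{\tilde F(z)}\le\frac{(b-a_j)_+^2}{b}\le4\big(\sqrt b-\sqrt{a_j}\big)_+^2 .$$
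Since $V(z,b)\le n/4$, the entries with $a_l\ge b$ carry weight at least $W/2$. Hence
$$\big(\sqrt b-\sqrt{a_j}\big)_+^2\le\frac2W\sum_lw_l\big(\sqrt{a_l}-\sqrt{a_j}\big)^2 .$$
Summing over $z$ and using Claim 3.1, we get $\sum_zI_j(z)^2/\tilde F(z)\le8(2h)^2=32h^2$ for every $j\in J$. By (2) and the triangle inequality,
$$H(\tilde F,\tilde F')\le\Big(\sum_{z:\,b(z)>0}\frac{(\tilde F(z)-\tilde F'(z))^2}{\tilde F(z)}\Big)^{1/2}\le10\sqrt{32}\,\eta h .$$
By (1), normalizing loses a factor of at most $2\sqrt2$. ∎

### 3.3 Many Queries

It remains to stop privately when the total weight is too small.

> **Algorithm 3.4** ($\mathsf{SoftQuorum}$)
>
> Input: Models $f_1,\dots,f_n$ and parameters $k,\varepsilon,\delta$.
>
> Operation:
> 1. Let $L=\ln(4/\delta)$, $M=\min\{k,\ L+h\sqrt{kL}\}$ and $\eta=\varepsilon/(3000M)$. Draw $\zeta_0\sim\mathrm{Lap}(20/\varepsilon)$.
> 2. For $i=1,\dots,k$:
>    - Receive $q_i$. Let $\mathbf x_i=(f_j(q_i))_{j}$, and let $W_i$ be its total weight.
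>    - Draw $\zeta_i\sim\mathrm{Lap}(40/\varepsilon)$. If $W_i+\zeta_i\le3n/4+\zeta_0$, halt.
>    - Answer $\mathsf{QuorumSample}(\mathbf x_i,\eta)$.

**Theorem 3.5 (Privacy and utility of $\mathsf{SoftQuorum}$).** If $n\ge CM\ln(k/\delta)/\varepsilon$, then $\mathsf{SoftQuorum}$ is an $(\varepsilon,\delta)$-DP $(k,r,R)$-aggregator for adaptive queries.

*Proof.* Call the noise *small* if $|\zeta_i|<n/10$ for all $i\ge0$. By the choice of $n$,
$$\Pr[\text{the noise is not small}]+7ke^{-\eta n/8}\le\delta/8.\tag{3}$$
With small noise, the test never halts on $W_i=n$. This proves utility. It also always halts on $W_i<n/2+5$, since $n\ge100$.

For privacy, fix neighboring databases and, without loss of generality, a deterministic analyst. We define an ideal experiment for each database. First run all $k$ rounds without the test. In a round with $\min\{W_i,W_i'\}<n/2$, answer $\bot$ in both experiments. In any other round, answer from $\tilde P$ or $\tilde P'$ of Lemma 3.3, respectively. Then run the test, and erase the answers from the halting round on.

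We apply Lemma 2.3 with $a=10\eta$, $v=160\eta h$ and parameters $(\varepsilon/2,\delta/4)$. Its first condition holds if $M=k$, and its second holds otherwise. So the full lists of answers are $(\varepsilon/2,\delta/4)$-indistinguishable. Given such a list, the queries are fixed and each $W_i$ has sensitivity at most $5$, so the test is $(\varepsilon/2,0)$-DP by Fact 2.1. The two ideal experiments are therefore $(\varepsilon,\delta/2)$-indistinguishable.

Now couple each real execution with its ideal experiment, using the same $\zeta_i$. With small noise, every answered round has $W_i,W_i'\ge n/2$. By Lemma 3.3(1) and (3), the two transcripts differ with probability at most $\delta/8$. The final additive privacy error is at most $\delta/2+(1+e^\varepsilon)\delta/8\le\delta$. ∎

Theorem 1.3(2) follows, since $\delta\le1/k$ gives $\ln(k/\delta)\le2\ln(1/\delta)$.

### 3.4 Computational Efficiency

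$\mathsf{QuorumSample}$ need not enumerate $X$. Draw $j$ with probability $w_j/W$, then $z\sim K_{x_j}$, and then $u$ uniformly in $(0,K_{x_j}(z)]$. The pair $(z,u)$ has density $(W-V)/W$. Accept it with probability $g(V)\,\mathbb 1\{V\le n/4\}\cdot W/(2(W-V))$. An accepted $z$ has law $P$, and a trial succeeds with probability $|F|/2\ge1/4$. A query thus costs $O(n^2)$ distance computations and $O(n)$ expected calls to sample or evaluate $K$.

## 4 From Private Aggregation to Kernels

In this section we prove Theorem 1.3(1). We first show that a private algorithm barely notices when a typical column of its input is flipped entirely.

Let $\mathsf A$ take an $n\times k$ binary matrix $(b_{ji})$ whose rows are the records. For $\theta\in[0,\pi/2]^k$, let $Q_\theta$ be its output distribution when the entries are independent and $\Pr[b_{ji}=1]=p_i:=\sin^2\theta_i$. Let $\theta^{i,0}$ and $\theta^{i,1}$ denote $\theta$ with coordinate $i$ set to $0$ and $\pi/2$, respectively. Let $\Lambda$ put mass $1/4$ on each endpoint of $[0,\pi/2]$ and spread the remaining mass uniformly.

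**Lemma 4.1 (Fingerprinting in Hellinger distance).** If $\mathsf A$ is $(\varepsilon,\delta)$-DP, then for uniform $i\in[k]$ and $\theta\sim\Lambda^k$,
$$\mathbb E\,H^2(Q_{\theta^{i,0}},Q_{\theta^{i,1}})\le40n^2(\varepsilon^2/k+\delta).$$

*Proof.* There are finitely many inputs, so the $Q_\theta$ have densities $q_\theta$ with respect to a common measure. Fix $\theta$, and let $O$ be the set of its interior coordinates. For a row $x$, define $\xi(x)\in\mathbb R^O$ by $\xi_i(x)=(x_i-p_i)/\sqrt{p_i(1-p_i)}$. Under the row distribution, these functions are centered and orthonormal. Writing $b_j$ for row $j$ and $z$ for the output, differentiation gives
$$\partial_i\sqrt{q_\theta(z)}=\sqrt{q_\theta(z)}\,\sum_j\mathbb E[\xi_i(b_j)\mid z]\qquad(i\in O).$$
Let $\mathcal I_i(\theta)=\|\partial_i\sqrt{q_\theta}\|_2^2$ for $i\in O$, and $\mathcal I_i(\theta)=0$ otherwise. Then
$$\sum_i\mathcal I_i(\theta)\le n\sum_j\mathbb E_z\big\|\mathbb E[\xi(b_j)\mid z]\big\|_2^2.\tag{4}$$

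Fix $j$, and let $\ell(x,z)=q_\theta(z\mid b_j=x)/q_\theta(z)$. Write $\ell=1+u+s$, where $1+u$ is $\ell$ clipped to $[e^{-\varepsilon},e^\varepsilon]$. Thus $|u|\le2\varepsilon$. Below, $x$ is a random row independent of $z\sim Q_\theta$.

By privacy, $Q_\theta(\cdot\mid b_j=x)\approx_{\varepsilon,\delta}Q_\theta$, so $\mathbb E_z|s|\le2\delta$ for every $x$. Also, $\mathbb E_x|s|\le\mathbb E_x|\ell-1|\le2$ for every $z$. By Bayes' rule,
$$\mathbb E[\xi(b_j)\mid z]=\mathbb E_x[\xi u]+\mathbb E_x[\xi s].$$
The first term has squared norm at most $4\varepsilon^2$, by Bessel's inequality. By Cauchy–Schwarz, the second has squared norm at most $2\,\mathbb E_x[|s|\,\|\xi\|_2^2]$, whose expectation over $z$ is at most $4\delta k$. Substituting in (4),
$$\sum_i\mathcal I_i(\theta)\le8n^2(\varepsilon^2+\delta k).$$

Finally, integrate along coordinate $i$. For each $z$, the density is continuous in $\theta_i$, and is either positive or identically zero on the open interval. By Cauchy–Schwarz,
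$$H^2(Q_{\theta^{i,0}},Q_{\theta^{i,1}})\le\frac\pi2\int_0^{\pi/2}\mathcal I_i\,d\theta_i=\frac{\pi^2}2\,\mathbb E_{\theta_i\sim\Lambda}\,\mathcal I_i .$$
Average over $i$ and the other coordinates, and use $\pi^2/2\le5$. ∎

**Theorem 4.2 (Kernel extraction).** If an $(\varepsilon,\delta)$-DP $(k,r,R)$-aggregator with $n$ models exists, then
$$h_X(r,R)^2\le600\,n^2(\varepsilon^2/k+\delta)+6/k .$$

*Proof.* Let $\mu$ be any finitely supported distribution on pairs $(x^0,x^1)$ at distance at most $r$. By Fact 2.4, it suffices to find an $R$-kernel for which $\mathbb E_\mu H^2(K_{x^0},K_{x^1})$ obeys the bound.

Draw independent pairs $e_i=(x_i^0,x_i^1)\sim\mu$ for $i\in[k]$, and draw $\theta$ and $b$ as above. Let model $j$ predict $x_i^{b_{ji}}$ on query $i$. For fixed pairs, the aggregator is an $(\varepsilon,\delta)$-DP function of $b$.

Call answer $i$ *valid* if it lies in $B(x_i^0,R)$ when $\theta_i=0$, in $B(x_i^1,R)$ when $\theta_i=\pi/2$, and in the union of these balls otherwise. All queries are $r$-concentrated. So for any fixed pairs and $\theta$, all answers are valid with probability at least $0.9$.

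Let $\omega$ consist of a uniform index $i$ together with $(e_l,\theta_l)_{l\ne i}$. For $x\in X$, run the experiment with all predictions on query $i$ set to $x$, and define
$$A_x^\omega(z)=\Pr[\text{answer }i\text{ equals }z\text{, and all other answers are valid}].$$
Let $\bar A_x^\omega$ be its restriction to $B(x,R)$. This restriction has mass at least $0.9$.

The measures $A^\omega_{x_i^0}$ and $A^\omega_{x_i^1}$ are obtained from $Q_{\theta^{i,0}}$ and $Q_{\theta^{i,1}}$ by the same restriction and projection. Lemma 4.1 therefore gives
$$\mathbb E\,H^2\big(A^\omega_{x_i^0},A^\omega_{x_i^1}\big)\le40n^2(\varepsilon^2/k+\delta).$$

Next, $H^2(A_x^\omega,\bar A_x^\omega)$ is the mass removed by the restriction. For $x=x_i^0$ or $x=x_i^1$, it is at most the probability that $i$ is the *only* invalid answer, given $\omega$, $e_i$ and the corresponding endpoint value of $\theta_i$. These events are disjoint for different $i$ and have total probability at most $0.1$. Each endpoint has prior probability $1/4$, so
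$$\mathbb E\Big[H^2\big(A^\omega_{x_i^0},\bar A^\omega_{x_i^0}\big)+H^2\big(A^\omega_{x_i^1},\bar A^\omega_{x_i^1}\big)\Big]\le0.4/k .$$

Let $K_x$ be the normalization of $\mathbb E_\omega\bar A_x^\omega$. This is an $R$-kernel. Since $e_i$ is independent of $\omega$, the triangle inequality, convexity and (1) give
$$\mathbb E_\mu H^2(K_{x^0},K_{x^1})\le\frac4{0.9}\cdot3\cdot\big(40n^2(\varepsilon^2/k+\delta)+0.4/k\big),$$
as required. ∎

*Proof of Theorem 1.3(1).* For $\delta\le\varepsilon^2/k$, Theorem 4.2 gives $kh^2\le1200(n\varepsilon)^2+6$. Fact 2.5 gives $n\varepsilon\ge1/4$. Together they yield $n\varepsilon=\Omega(1+h\sqrt k)$. ∎

*Proof of Theorem 1.4.* If $X$ has Property A, choose $R$ with $h_X(r,R)\le1/(64\sqrt k)$. On $X^k$ with the maximum metric, the product kernel has roughness at most $1/64$. Apply Theorem 3.5 to this space with a single query.

Otherwise, since $h_X(r,R)$ is nonincreasing in $R$, there are $r$ and $c_0>0$ with $h_X(r,R)\ge c_0$ for all $R$. If $k\ge18/c_0^2$ and $\delta\le c_0^2/(1800n^2)$, then Theorem 4.2 gives $(n\varepsilon)^2\ge c_0^2k/1800$. ∎

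## 5 Normed Spaces

In this section we prove Theorem 1.5.

### 5.1 Upper Bound

A noise that hides unit shifts in total variation becomes a private noise after a few self-convolutions. The proof combines Mineka's decomposition [Min73] with binomial noise [DKM+06].

**Claim 5.1.** Suppose $\mathrm{TV}(\nu,\nu+v)\le1/2$, and let $Z$ be a sum of $t\ge C\ln(1/\delta)$ independent samples from $\nu$. Then $Z\approx_{1/2,\,\delta/2}Z+v$.

*Proof.* The measure $\kappa=\min\{\nu,\nu-v\}$ has mass at least $1/2$. Both $\kappa$ and its translate by $v$ are dominated by $\nu$, and hence so is their average. So with probability at least $1/2$, a sample from $\nu$ can be generated as $Y+Bv$, where $B$ is a fair bit independent of $Y$.

Condition on everything except these bits. Then $Z$ is a constant plus $\mathrm{Bin}(N,1/2)\cdot v$, and $N\ge t/4$ except with probability $e^{-t/16}$. The ratio of the binomial probabilities at $j$ and $j-1$ is $(N-j+1)/j$. It lies in $[2/3,3/2]$ for $0.4N+1\le j\le0.6N$. Both the binomial and its shift by one leave this range with probability $e^{-\Omega(N)}$. ∎

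*Proof of the upper bound.* By Fact 2.2, it suffices to give a $(1,\delta)$-DP algorithm for $m=\lceil Ct(1+S/\lambda)\rceil$ points, where $t=O(\log(1/\delta))$ is from Claim 5.1. Take $\nu$ on $B(0,2S)$ as in the definition of $S$.

Compute the weights of Section 3.1. Output $\bot$ if $W<m/2$ or $W+\mathrm{Lap}(10)<3m/4$. Otherwise output $\bar x+(20r/m)Z$, where $\bar x=\sum_jw_jx_j/W$.

Consider neighboring inputs. If $\min\{W,W'\}<m/2$, both executions output $\bot$ with probability at least $1-\delta$. Otherwise, the test is $(1/2,0)$-DP, and Claim 3.1 gives
$$\|\bar x'-\bar x\|=\frac1{W'}\Big\|\sum_{j\in J}(w_j'-w_j)(x_j-\bar x)\Big\|\le\frac{5\cdot2r}{m/2}=\frac{20r}m .$$
Privacy follows from Claim 5.1 and composition. If the input has diameter at most $r$, the test passes with probability at least $1-\delta$. The output is then within $r+40rtS/m\le\lambda r$ of every input point. ∎

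### 5.2 Lower Bound

*Proof of the lower bounds.* Let $k=\lceil8000(n\varepsilon)^2\rceil$, so that the bound of Lemma 4.1 is at most $0.01$. By Fact 2.5, $k=O((n\varepsilon)^2)$. Let $\rho$ satisfy
$$\Pr\Big[\big\|\textstyle\sum_{i\le k}\sigma_iv_i\big\|>\rho\Big]\le\frac1{100n}\quad\text{for all }v_1,\dots,v_k\in B(0,1).$$
We may take $\rho=k$. By McDiarmid's inequality, we may also take $\rho=T(E)\sqrt k+\sqrt{2k\ln(100n)}$. Both lower bounds thus follow from the inequality $S\le(2\lambda+1)\rho$, which we now prove.

Rescale so that $r=2\rho$, and replace any output $\bot$ by the origin. Let $\mu$ be a symmetric, finitely supported distribution on $B(0,1)$. Let $U$ be a Gaussian vector so wide that $\mathrm{TV}(U,U+v)\le0.01$ for all $\|v\|\le1$. Draw independent $v_1,\dots,v_k\sim\mu$, and draw $\theta$ and $b$ as in Section 4. Run the aggregator on
$$x_j=U+\sum_ib_{ji}v_i\qquad(j\in[n]),$$
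and subtract $U$ from its output. For fixed $v_1,\dots,v_k$, this is an $(\varepsilon,\delta)$-DP function of $b$.

Pick $i$ uniformly. Let $\nu$ be the law of the result when $\theta_i$ is set to $0$. It does not depend on $v_i$. Let $\nu_v$ be the law when $\theta_i$ is set to $\pi/2$ and $v_i=v$. By Lemma 4.1 and convexity, $\mathbb E_{v\sim\mu}\mathrm{TV}(\nu,\nu_v)\le0.1$. The second experiment feeds the aggregator the input of the first with $U$ replaced by $U+v$, so $\mathrm{TV}(\nu_v,\nu+v)\le0.01$. Hence $\mathbb E_\mu\mathrm{TV}(\nu,\nu+v)\le0.11$.

By the symmetry of $\mu$ and the choice of $\rho$, all the $x_j$ in the first experiment lie in $B(U,\rho)$ with probability at least $0.99$. In that case their diameter is at most $r$. So $\nu$ gives mass at least $0.89$ to $B(0,(2\lambda+1)\rho)$. Conditioning on this ball yields a distribution $\nu'$ with $\mathbb E_\mu\mathrm{TV}(\nu',\nu'+v)\le0.33$.

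The distributions on this ball form a weakly compact convex set. The function $\nu'\mapsto\mathrm{TV}(\nu',\nu'+v)$ is convex and lower semicontinuous. It is unchanged when $v$ is negated, so assuming that $\mu$ is symmetric lost no generality. By Fact 2.4, a single distribution on the ball works for all $\|v\|\le1$. ∎

## 6 Applications

### 6.1 Trees, Planar Graphs and Doubling Metrics

A finite space is *$\beta$-padded* if for every $R$ it has a random partition $\mathcal P$ into sets of diameter at most $R$, such that $\Pr[B(x,R/\beta)\subseteq\mathcal P(x)]\ge1/2$ for all $x$. Here $\mathcal P(x)$ is the part containing $x$. One can take $\beta=O(1)$ for trees and planar graphs [KPR93, Rao99], and $\beta$ linear in the doubling dimension in general [GKL03]. The next claim uses Rao's distance-to-the-boundary construction.

**Claim 6.1.** If $X$ is $\beta$-padded, then $h_X(r,R)\le4\beta r/R$. If $X$ is a connected unweighted graph of diameter greater than $2R$, and $1\le r\le R$ are integers, then $h_X(r,R)\ge r/(3R)$.

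*Proof.* Fix a representative in every part. Let $\psi_x(\mathcal P,z)=\min\{\mathrm{dist}(x,X\setminus\mathcal P(x)),\,R/\beta\}$ if $z$ represents $\mathcal P(x)$, and let it be $0$ otherwise. In $L^2$ we have $\|\psi_x\|\ge R/(\sqrt2\beta)$ and $\|\psi_x-\psi_y\|\le\sqrt2\,\mathrm{dist}(x,y)$. Take $K_x$ to be the $z$-marginal of $\psi_x^2/\|\psi_x\|^2$, and apply (1).

For the second part, two vertices at distance $2R+1$ have kernels with disjoint supports, which are at Hellinger distance $\sqrt2$. These vertices are joined by at most $4R/r$ hops of length at most $r$. ∎

Together with Theorem 1.3, this gives the rate stated in Section 1.2.

### 6.2 Expanders

Let $X$ be a 3-regular graph on $N$ vertices with normalized spectral gap $\gamma$, and let $R\le\frac12\log_2N-2$. At least half of all pairs of vertices are at distance greater than $2R$. For any $R$-kernel, the Poincaré inequality applied to $x\mapsto\sqrt{K_x}$ gives
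$$\mathbb E_{\text{edges }xy}\,H^2(K_x,K_y)\ge\gamma\,\mathbb E_{x,y}\,H^2(K_x,K_y)\ge\gamma .$$
Hence $h_X(1,R)\ge\sqrt\gamma$, and Theorem 1.3 gives $n=\Omega(\sqrt{\gamma k}/\varepsilon)$.

### 6.3 Norms

For $2\le p\le\infty$, the $\ell_p$ and Schatten-$p$ norms have $T(E)=O(\sqrt{\log 2d})$ [Tom74]. So Theorem 1.5 and Fact 2.5 determine $n$ for them up to logarithmic factors.

For $1\le p\le2$, we have $S(\ell_p^d)=\Theta(d^{1/p})$. For the upper bound, condition $\mathcal N(0,4I)$ on an $\ell_p$ ball of probability $0.9$. For the lower bound, let $Z\sim\nu$. The events $|Z_i|<1/2$ and $|Z_i+1|<1/2$ are disjoint, and their probabilities differ by at most $1/2$. Thus $\Pr[|Z_i|\ge1/2]\ge1/4$, and $\mathbb E\|Z\|_p^p\ge2^{-p}d/4$.

Theorem 1.5 therefore gives $n=\Omega(\sqrt{d/\lambda}/\varepsilon)$ in $\ell_1^d$. The following claim, proven in Appendix A.2, shows that this is nearly tight.

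**Claim 6.2.** For $\lambda\ge C\log2d$, there is an $(\varepsilon,\delta)$-DP $(1,r,\lambda r)$-aggregator for $\ell_1^d$ with $n=O\big(\sqrt{1+d/\lambda}\,\log^{3/2}(d/\delta)/\varepsilon\big)$.

## 7 Conclusion

We showed that the roughness of the output space determines how far below $\sqrt k/\varepsilon$ the size of a private ensemble can go. Two cases remain open, apart from logarithmic factors. For norms with a large type 2 constant, $S(E)$ determines the single-query complexity only up to a square, and a finer invariant is needed. For a single query in a general metric, small roughness is sufficient but not necessary. In a triangle-free expander, a set of diameter $1$ has at most two vertices, so one query can be answered by a private histogram.

## A Missing Proofs

### A.1 Proving Lemma 2.3

The case $ka\le\varepsilon$ is immediate. In the other case, fix a history, let $\ell=\ln(P/P')$, and take expectations under $P$. Let $t=2L/\varepsilon\ge1$, so that $|t\ell|\le1$. We use $e^y\le1+y+y^2$ for $|y|\le1$.

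From $\mathbb Ee^{-\ell}=1$ we get $\mathbb E\ell\le\mathbb E\ell^2$. Also, $v^2\ge\mathbb E(1-e^{-\ell/2})^2\ge\mathbb E\ell^2/9$. Therefore
$$\mathbb Ee^{t\ell}\le1+2t^2\,\mathbb E\ell^2\le e^{18t^2v^2}.$$
Iterate over the $k$ steps and apply Markov's inequality. The total log-likelihood ratio exceeds $\varepsilon$ with probability at most $e^{18kt^2v^2-t\varepsilon}\le e^{L-2L}=\delta$. The same holds with the two processes exchanged. ∎

### A.2 Proving Claim 6.2

We apply the stable-answer technique of [BTT18] to random grids. Rescale so that $r=1$. Let $a_s=2^s\lambda/(2d)$ for $s=0,\dots,m$, where $m\ge0$ is minimal with $a_m\ge1000$. Note that $m=O(\log2d)$.

For each coordinate $i$ and level $s$, draw a uniformly shifted grid on $\mathbb R$ with cell width $a_s$. Let $W_{i,s}$ be the largest number of inputs whose $i$th coordinates share a cell. Apply the second part of Fact 2.1 to these counts, with parameters $(\varepsilon,\delta/2)$, threshold $3n/4$ and cutoff $c=\lfloor2000/a_0\rfloor+1=O(1+d/\lambda)$. Call the reported pairs $(i,s)$ *flagged*.

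Output $\bot$ if the cutoff is reached, or if some coordinate is flagged at all levels. Otherwise, let $s(i)$ be the lowest unflagged level of coordinate $i$, and let $z_i$ be the center of the heaviest cell at that level. Output $z$.

For the stated $n$, all noise variables are smaller than $n/10$ in magnitude, except with probability $\delta/10$. In that case a flagged pair has $W_{i,s}<0.95n$, and an examined unflagged pair has $W_{i,s}>0.55n$.

*Privacy.* Fix the grids and two neighboring inputs. A cell holding more than $0.55n$ points of one input is the heaviest cell for both. So, except with probability $\delta/10$ in each execution, the two outputs are the same function of the flags. The additive privacy error is at most $\delta/2+(1+e^\varepsilon)\delta/10\le\delta$.

*Utility.* Let $\tau_i=n^{-2}\sum_{j,l}|x_{ji}-x_{li}|$, so that $\sum_i\tau_i\le1$. Call $(i,s)$ *split* if $W_{i,s}<0.95n$. The grid then separates at least a $0.05$ fraction of the ordered pairs of inputs, so this has probability at most $20\tau_i/a_s$. By Markov's inequality, with probability at least $0.94$ all of the following hold:

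- At most $2000/a_0$ pairs are split.
- No pair at level $m$ is split.
- The widths $a_s$ of the split pairs sum to at most $1000(m+1)$.

If the noise is also small, every flagged pair is split, and the algorithm does not output $\bot$. Whenever $s(i)>0$, the pair $(i,s(i)-1)$ is split. Hence $\sum_ia_{s(i)}\le\lambda/2+2000(m+1)$.

At least half of the inputs lie in the chosen cell of coordinate $i$, so $\frac1n\sum_j|z_i-x_{ji}|\le a_{s(i)}+2\tau_i$. Summing over $i$, some input is within distance $\lambda/2+2000(m+1)+2\le\lambda$ of $z$. ∎
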